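# Feature Learning Attains Sharp Rates for Low-Degree Spherical Polynomials with Arbitrary Nonlinear Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression from $n$ noisy samples of a polynomial of degree $\ell=\Theta(1)$ on the unit sphere in $\mathbb R^d$. Without further structure, the sharp risk is $\Theta(d^\ell/n)$. We determine what it becomes when the target is a function of $r$ unknown polynomial features of degree at most $k$, where $2\le k\le\ell$. We give a polynomial-time estimator whose risk is at most

$$\mathrm{poly}(r)\,\frac{d^{\max\{k,\ell/2\}}}{n}$$

once $n$ exceeds the numerator by a polylogarithmic factor. No condition is imposed on the genericity of the features, the conditioning of the link function, or the signal strength. The estimator adapts to $r,k,\ell$ and satisfies an oracle inequality under misspecification.

For fixed $r$ the minimax rate is $\Theta(d^k/n)$, so the estimator is minimax optimal when $\ell\le 2k$. When $\ell>2k$, the tensor PCA conjecture implies that no polynomial-time estimator has a smaller exponent.

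The main tool is an approximation theorem. Projecting any tensor onto products of its own random contractions is, up to a dimension-free factor, as accurate as its best approximation of partition rank $r$.

## 1 Introduction

Low-degree polynomials are a standard test of what a method can learn in high dimension. Rotation-invariant kernel methods need about $d^\ell$ samples to fit the degree-$\ell$ part of a target, whatever its structure [2]. Methods that learn features can use fewer samples when the target depends on a few linear features [3, 4] or polynomial features [5, 6, 7].

Yang [1] observed that this literature rarely gives sharp risk bounds, and posed the problem of obtaining feature learning and sharp rates together. The network of [1] selects the degree of the target by channel attention and then attains the risk $\Theta(d^\ell/n)$; see also [8]. This rate is optimal when only the degree is known, and it is also the rate of a kernel of the correct rank. The remaining question is what the sharp rate is when the target has features to learn.

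The difficulty is that a uniform $1/n$ rate requires fitting components of every size down to the noise level, while the number of fitted features stays bounded. For linear features, a truncated singular value decomposition does this. Nonlinear features may nearly share factors or nearly cancel, and we know of no earlier substitute for truncation in that setting. Theorem 3.1 provides one. It leads to our main results, Theorems 4.1–4.3, which identify $\max\{k,\ell/2\}$ as the exponent of the sharp polynomial-time rate.

**What feature learning gains.** Let the target be a sum of a fixed number of products of two arbitrary degree-$k$ polynomials. The rate in [1] is $d^{2k}/n$. Ours is $d^k/n$, which is minimax optimal. Taking $k=\ell$ instead recovers the rate of [1] in expectation, without its lower bound on the coefficients and without its requirement $n\gtrsim d^L$, where $L$ is the largest degree considered.

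Section 2 gives the setup, Section 3 the training procedure, Section 4 the main results, and Section 5 a roadmap of the proofs. The appendices contain the full proofs.

**Notations.** We write $[j]=\{1,\dots,j\}$, $|T|$ for the Frobenius norm of a tensor, and $\|M\|$ for the operator norm of a matrix. For functions, $\|u\|$ and $\|u\|_p$ are the $L^2$ and $L^p$ norms under the data distribution. $\mathcal P_\ell$ is the space of polynomials of degree at most $\ell$, and $\Pi_V$ is the orthogonal projection onto $V$. Throughout, $d\ge3$, $1\le k\le\ell$, and

$$\kappa=\max\{k,\ell/2\}.$$

The constant $C$ may change from line to line. It depends only on $\ell,\nu$ in the Gaussian model below, and only on $L,\sigma_0$ in the spherical model. In bounds we take $r\ge2$, so that $r^C$ absorbs constant factors. Running times count arithmetic operations, with Gaussian sampling and singular value decomposition as polynomial-time primitives.

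## 2 Problem Setup

### 2.1 Data

In the **spherical model**, $x$ is uniform on $\mathbb S^{d-1}$ and $y=f^*(x)+w$. Here $f^*\in\mathcal P_L$ for a known constant $L$, and $\|f^*\|\le1$. The noise $w$ is independent of $x$, centered, and sub-Gaussian with variance proxy $\sigma_0^2$.

We reduce this to the **Gaussian model**, in which $x\sim N(0,I_d)$ and $f^*$ is the $L^2$ projection of $y$ onto $\mathcal P_\ell$. The only assumption on $y$ is

$$\|y-f^*(x)\|_p\le\sigma p^\nu\qquad\text{for all }p\ge2.$$

In both models we observe $n$ independent samples.

### 2.2 Targets with Nonlinear Features

Let $\mathcal F(r)=\mathcal F(r,k,\ell)$ be the set of $f\in\mathcal P_\ell$ such that, for all nonzero inputs $x$,

$$f(x)=F(g_1(x),\dots,g_r(x)),\qquad g_1,\dots,g_r\in\mathcal P_k,$$

where $F$ is smooth on an open subset of $\mathbb R^r$. Then $\mathcal F(r)\pm\mathcal F(r')\subseteq\mathcal F(r+r')$. Also, $\mathcal F(r)=\mathcal P_\ell$ if $k=\ell$ or $r\ge d$.

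For given $(r,k,\ell)$, our predictor is a polynomial in $r^C$ learned features of degree at most $k$. On the sphere, each such feature is a two-layer network of the form used in [1], with channels $0,\dots,k$ open.

## 3 Training by Feature Growth and Pruning

We describe training in the Gaussian model. Let $H_j(x)$ be the normalized Hermite tensor of order $j$, and let $T_j(u)=\mathbb E[uH_j]$. Then

$$u=\sum_j\langle T_j(u),H_j\rangle,\qquad \|u\|^2=\sum_j|T_j(u)|^2 .$$

Training proceeds in epochs, each with two stages.

**Stage one: feature growth.** Given the current predictor $\hat f$, a batch of $n'$ samples defines a *batch estimate* $G\in\mathcal P_\ell$ by

$$T_j(G)=\frac1{n'}\sum_{s=1}^{n'}\big(y_s-\hat f(x_s)\big)H_j(x_s),\qquad 0\le j\le\ell .$$

This is one gradient step on the Hermite coefficients, and $\mathbb EG=f^*-\hat f$.

> **Algorithm 1 (Grow).** The input is $\hat f$ and an integer $b\ge2$. Let $V_0$ be the constants. For $t=0,\dots,b-1$:
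>
> 1. Compute $G,G',G''$ from three fresh batches, and set $\hat h_t=\Pi_{V_t}G$.
> 2. For $j\in[\ell]$ and $1\le i\le\min\{j,k\}$, flatten $T_j(G'-\hat h_t)$ and $T_j(G''-\hat h_t)$ into $d^i\times d^{j-i}$ matrices $M'$ and $M''$. Let $U_{j,i}$ be the span of the leading $\min\{b,d^i\}$ left singular vectors of $M'M''^\top$.
> 3. Let $V_{t+1}$ be spanned by $V_t$ and all $\langle a_1\otimes\dots\otimes a_q,H_j\rangle$ with $a_s\in U_{j,i_s}$ and $i_1+\dots+i_q=j$.
>
> Return $\hat h=\Pi_{V_b}G$, with $G$ computed from one more batch.

The trace of $M'M''^\top$ is an analogue of the scalar score that selects channel $j$ in [1]. The full matrix selects features within that channel.

**Stage two: feature pruning.** A *$k$-product* of order $j$ is a tensor $\bigotimes_{B\in\pi}a_B$, where $\pi$ is a partition of the slots $[j]$ into blocks of size at most $k$. Let $\mathcal T_k(r)$ be the set of sums of $r$ such products, whose partitions may differ. For $k=1$ this means tensor rank at most $r$. For $k=j-1$ it means partition rank at most $r$ [11].

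To approximate $T\in(\mathbb R^d)^{\otimes j}$, where $j\le\ell$, set

$$m=3(\ell+1)\ell^{\ell+1}r.$$

Draw independent standard Gaussian vectors $\mathbf e=(e_{s,a})_{s\in[j],a\in[m]}$. For $B\subseteq[j]$ and $\alpha\in[m]^j$, let $T^{B,\alpha}$ be obtained by contracting every slot $s\notin B$ with $e_{s,\alpha_s}$. Define

$$\mathcal S_{\mathbf e}(T)=\operatorname{span}\Big\{\bigotimes_{B\in\pi}T^{B,\alpha^B}\Big\},$$

where $\pi$ ranges over partitions with blocks of size at most $k$ and each $\alpha^B$ ranges over $[m]^j$.

Project $T$ onto this space. Repeat independently $J$ times, for a constant $J=J(\ell)$, and keep the projection $\widetilde T$ closest to $T$. We call $\widetilde T$ the *rank-$r$ sketch approximation* of $T$.

**Theorem 3.1.** *For every $T\in(\mathbb R^d)^{\otimes j}$, the tensor $\widetilde T$ is computed in time $r^Cd^j$, lies in $\mathcal T_k(r^C)$, and satisfies*

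$$\mathbb E|T-\widetilde T|^2\le r^C\operatorname{dist}^2\big(T,\mathcal T_k(r)\big).$$

*The constant $C$ depends only on $\ell$.*

> **Algorithm 2 (Prune).** The input is $u\in\mathcal P_\ell$. Set $u_\ell=u$ and $r_\ell=r$. For $j=\ell,\dots,k+1$:
>
> 1. Let $\widetilde T$ be the rank-$(\ell r_j)^\ell$ sketch approximation of $T_j(u_j)$, and let $m_j$ be the value of $m$ used.
> 2. Set $p_j=\langle\widetilde T,x^{\otimes j}\rangle/\sqrt{j!}$, $\;u_{j-1}=\Pi_{\mathcal P_{j-1}}(u_j-p_j)$, and $r_{j-1}=r_j+(2m_j)^j$.
>
> Return $u_k+\sum_{j>k}p_j$.

**The schedule.** Set

$$b=\lceil r^{C_1}\rceil,\qquad n_0=\lceil r^{C_2}d^\kappa\log^{C_2}d\rceil,\qquad S=\lfloor n/(2n_0)\rfloor,$$

with constants chosen in Appendix C.1. Start from $\hat f_0=0$. Epoch $s\in[S]$ splits $n_s=n_0+\lfloor2^{s-S}n/4\rfloor$ fresh samples into $3b+1$ equal batches, discards any remainder, and computes

$$\hat f_s=\mathrm{Prune}\big(\hat f_{s-1}+\mathrm{Grow}(\hat f_{s-1})\big).$$

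This uses at most $n$ samples and time $(rd)^Cn$.

## 4 Main Results

**Theorem 4.1 (spherical model).** *There is an estimator $\hat f$, given only the data and $L$ and running in time $d^Cn$, such that*

$$\mathbb E\|\hat f-f^*\|^2\le r^C\Big(\operatorname{dist}^2\big(f^*,\mathcal F(r,k,\ell)\big)+\frac{d^{\max\{k,\ell/2\}}}{n}\Big).$$

*This holds simultaneously for all $r\ge2$ and $\min\{2,\ell\}\le k\le\ell\le L$ satisfying $n\ge r^Cd^\kappa\log^Cd$.*

**Theorem 4.2 (Gaussian model).** *For all $1\le k\le\ell$, $r\ge2$ and $n\ge1$, the procedure of Section 3 satisfies*

$$\mathbb E\|\hat f_S-f^*\|^2\le r^C\Big(\operatorname{dist}^2\big(f^*,\mathcal F(r)\big)+\frac{\sigma^2d^\kappa}{n}\Big)+4\cdot2^{-n/n_0}\|f^*\|^2 .$$

In particular, the error decays exponentially for noiseless targets in $\mathcal F(r)$, at a speed that involves no condition number.

The lower bound uses the *tensor PCA conjecture*; see [18, 19, 20] for the model and the evidence. Let $Z$ be an order-$\ell$ tensor with independent $N(0,1)$ entries, and let $v$ be uniform on the sphere. The conjecture states that, for fixed $\ell\ge3$ and $\gamma>0$, no randomized polynomial-time test distinguishes $Z$ from $d^{\ell/4-\gamma}v^{\otimes\ell}+Z$ with vanishing error.

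**Theorem 4.3 (optimality).** *Consider the spherical model with Gaussian noise of fixed variance $\sigma_0^2>0$. Fix $r$ and $2\le k\le\ell$, and let $f^*$ range over the members of $\mathcal F(r,k,\ell)$ with norm at most one.*

1. *For $n\ge d^k$, the minimax risk is $\Theta(d^k/n)$.*
2. *Let $\ell\ge3$, $\gamma>0$, and $n=d^a$ for a fixed integer $a\ge\ell+1$. Under the tensor PCA conjecture, no polynomial-time estimator has worst-case risk $O(d^{\ell/2-\gamma}/n)$.*

Thus the minimax rate is attainable in polynomial time when $\ell\le2k$. Under the conjecture, it is not attainable at all large sample sizes when $\ell>2k$.

**Table 1.** Comparison with earlier results.

| Work | Features | Main conditions | Guarantee |
|---|---|---|---|
| Yang [1] | Degree selection | Lower bound on coefficients | Risk $d^\ell/n$ |
| Chen and Meka [3] | Several linear | Noiseless labels, nondegenerate link | $\widetilde O(d\log^2(1/\varepsilon))$ samples |
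| Wang et al. [5] | One of degree $k$ | Restricted feature and link | Vanishing risk from $\widetilde O(d^k)$ samples |
| Fu et al. [6] | Several quadratic | Restricted features and link | Vanishing risk from $\widetilde O(d^4)$ samples |
| Tabanelli et al. [7] | Many of degree $k$ | Random features | Recovery conditional on a conjecture |
| **Theorem 4.1** | $r$ of degree $k$ | None on features or link | **Risk $r^Cd^{\max\{k,\ell/2\}}/n$** |

When $\ell>2k$, the methods of [3, 5, 6] can use fewer than $d^{\ell/2}$ samples under their assumptions. Theorem 4.3 shows that, under the conjecture, such exponents cannot extend to a uniform $1/n$ rate with noise.

## 5 Roadmap of Proofs

### 5.1 Atomic Norms

An *atom* is a $k$-product whose factors have norm one. Define the dual pair of norms

$$\|T\|_*=\inf\Big\{\sum_s|c_s|:\ T=\sum_sc_sa_s,\ a_s\text{ atoms}\Big\},\qquad \|T\|_\circ=\max_{a\text{ atom}}\langle T,a\rangle .$$

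They satisfy $\langle T,T'\rangle\le\|T\|_*\|T'\|_\circ$ and $\|T\otimes T'\|_*\le\|T\|_*\|T'\|_*$.

### 5.2 Detailed Roadmap and Key Results

First, pruning returns a bounded number of features, with an error proportional to the best possible error.

**Theorem 5.1.** *There is $R\le r^C$ such that, for every $u\in\mathcal P_\ell$, we have $\mathrm{Prune}(u)\in\mathcal F(R)$ and*

$$\mathbb E\|\mathrm{Prune}(u)-u\|^2\le r^C\operatorname{dist}^2(u,\mathcal F(r)).$$

Second, a sum of a few products has a representation with controlled coefficients, however much its terms cancel.

**Theorem 5.2.** *Every $T\in\mathcal T_k(r)$ of order at most $\ell$ satisfies $\|T\|_*\le r^C|T|$.*

Third, Theorem 5.2 allows the growth stage to reduce the error by any prescribed factor, down to the approximation and noise levels.

**Theorem 5.3.** *Let $\hat f\in\mathcal F(R)$, and let the batch size satisfy $n'\ge Cd^k\log^Cd$. Set*

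$$h=f^*-\hat f,\qquad\delta=\operatorname{dist}(f^*,\mathcal F(r)),\qquad\tau=(\sigma+\|h\|)\sqrt{d^\kappa/n'}.$$

*Then the output of Algorithm 1 satisfies*

$$\mathbb E\|h-\hat h\|^2\le r^Cb^{-1/2}\|h\|^2+(rb)^C(\delta^2+\tau^2).$$

Neither $R$ nor the loss from pruning depends on $b$. Hence a large enough $b$ makes every epoch a contraction.

### 5.3 Proof Strategies and Their Origins

Alternating an approximate growth step with an approximate projection follows model-based compressed sensing [16]. The growth step combines greedy approximation [17] with tensor unfolding [18, 19]. The new ingredients are Theorems 3.1 and 5.2.

Their proofs start from an idea in algebraic geometry: differentiating an equation satisfied by a tensor expresses the tensor through its own contractions. We take this idea from Draisma [12] and Bik, Draisma and Eggermont [13]. Bik, Draisma, Lampert and Ziegler [14] obtained polynomial bounds for the corresponding exact problem.

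An approximate tensor satisfies no such equation. We choose the derivative of the equation that dominates its Taylor expansion at the scale of the error. Kane's relative anticoncentration inequality [15] then controls every resulting term without dependence on $d$. This gives an error linear in the distance to the class, as the contraction requires.

## 6 Conclusion

For targets with a fixed number of degree-$k$ features, the risk $O(d^{\max\{k,\ell/2\}}/n)$ is attainable in polynomial time. Its exponent is optimal unconditionally when $\ell\le2k$, and under the tensor PCA conjecture otherwise.

The power of $r$ is large and has not been optimized. Training uses spectral and least-squares steps, and we do not show that ordinary gradient descent attains the same rate. On the sphere, linear features are handled as a special case of quadratic ones, which gives the sharp exponent only for $\ell\ge4$.

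## Appendix A. Mathematical Tools

**Theorem A.1 (Brailovskaya and van Handel [21]).** *Let $Y$ be a sum of independent centered $N\times N$ random matrices, each of norm at most $\varrho$ almost surely. Put*

$$s^2=\max\{\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\},\qquad v^2=\sup_{|A|=1}\mathbb E\langle A,Y\rangle^2,\qquad \lambda=\log(2N).$$

*Then, for an absolute constant $C$,*

$$\mathbb E\|Y\|\le2s+C\big(v^{1/2}s^{1/2}\lambda^{3/4}+\varrho^{1/3}s^{2/3}\lambda^{2/3}+\varrho\lambda\big).$$

Young's inequality gives the form we use, $\mathbb E\|Y\|\le C(s+(v+\varrho)\lambda^2)$. Rectangular matrices are padded with zeros.

The next lemma is a vector-valued form of Kane's inequality [15], with the same proof idea.

**Lemma A.2.** *If $\Psi$ is a vector-valued polynomial of degree at most $D\ge1$ and $x$ is standard Gaussian, then*

$$\Pr\big[|\nabla\Psi(x)|>t|\Psi(x)|\big]\le CD^2/t$$

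*for all $t>0$, with $C$ absolute.*

*Proof.* We may assume $t\ge12D$. Let $x'$ and $\omega$ be independent standard Gaussian vectors, and put

$$\phi(\theta)=\langle\omega,\Psi(x\cos\theta+x'\sin\theta)\rangle .$$

Given $x$, the variable $\phi'(0)$ has second moment $|\nabla\Psi(x)|^2$ and fourth moment at most $9|\nabla\Psi(x)|^4$. By Paley–Zygmund, $|\phi'(0)|\ge|\nabla\Psi(x)|/2$ with probability at least $1/16$. Also, $|\phi(0)|>3|\Psi(x)|$ has probability below $1/32$. The probability in the lemma is therefore at most $32\Pr[|\phi'(0)|>t|\phi(0)|/6]$.

The law of $(\phi(\theta),\phi'(\theta))$ does not depend on $\theta$, so we may replace $0$ by a uniform angle. If $\phi\not\equiv0$, then $e^{iD\theta}\phi(\theta)$ is a polynomial in $e^{i\theta}$ with at most $2D$ roots $z_a$. Hence

$$|\phi'/\phi|\le D+\sum_a|e^{i\theta}-z_a|^{-1}.$$

This exceeds $t/6$ only when $e^{i\theta}$ is within $24D/t$ of a root. Those angles have measure at most $CD^2/t$. ∎

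## Appendix B. Technical Background on Gaussian and Spherical Polynomials

For $u\in\mathcal P_\ell$ under the Gaussian measure, integration by parts, the Hermite expansion and hypercontractivity give

$$T_j(u)=\frac{\mathbb E\nabla^ju}{\sqrt{j!}},\qquad\mathbb E|\nabla^ju|^2\le\ell^j\|u\|^2,\qquad\|u\|_p\le p^{\ell/2}\|u\|\quad(p\ge2).\tag{1}$$

Moreover, $\|\langle A,H_j\rangle\|\le|A|$ for every tensor $A$. Applying hypercontractivity to each homogeneous harmonic component shows that $\|u\|_p\le Cp^{L/2}\|u\|$ for $u\in\mathcal P_L$ on the sphere.

If $f=F(g_1,\dots,g_r)$, the chain rule writes $\nabla^jf(x)$ as a sum of at most $j^jr^j$ multiples of tensor products of derivatives of the $g_a$. Derivatives of order above $k$ vanish. Thus, in the Gaussian model,

$$f\in\mathcal F(r)\quad\Longrightarrow\quad\nabla^jf(x)\in\mathcal T_k\big((\ell r)^\ell\big)\qquad(x\ne0,\ j\in[\ell]).\tag{2}$$

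**Lifting spherical data.** Let $j\in\{\ell-1,\ell\}$. For a function $u$ on the sphere and $z\sim N(0,I_d)$, put

$$u_{(j)}(x)=\frac{u(x)+(-1)^ju(-x)}2,\qquad\omega_j(z)=\frac{|z|^j}{(\mathbb E|z|^{2j})^{1/2}},\qquad\mathcal L_ju(z)=\omega_j(z)\,u(z/|z|).$$

Then $u=u_{(\ell-1)}+u_{(\ell)}$, and $\mathcal L_j$ is an isometry into Gaussian $L^2$. Its adjoint $\mathcal L_j^*$ acts on a polynomial by rescaling each homogeneous part by an explicit constant.

Given a spherical sample $(x,y)$, draw an independent uniform sign $\epsilon$ and radius $\rho\sim\chi_d$. Set $z=\epsilon\rho x$ and $y'=\epsilon^j\omega_j(z)y$. Then $z$ is standard Gaussian, and

$$\mathbb E[y'\mid z]=\mathcal L_jf^*_{(j)}(z),\qquad\|y'\|_p=\|\omega_j\|_p\|y\|_p\le Cp^L.\tag{3}$$

Now let $f\in\mathcal F(r,k,\ell)$ on the sphere. Its part $f_{(j)}$ is a sum of harmonics of degrees $j,j-2,\dots$, so $\mathcal L_jf_{(j)}$ is a homogeneous polynomial of degree $j$. Away from zero, this polynomial is a smooth function of $|z|^2$ and the nonconstant homogeneous parts of the $g_a$. For $k\ge2$ it follows that

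$$\mathcal L_jf_{(j)}\in\mathcal F(kr+1,k,\ell).\tag{4}$$

This also holds trivially when $k=\ell=1$.

## Appendix C. Detailed Proofs

### C.1 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.2.* Condition on $\hat f_{s-1}\in\mathcal F(R)$, and use the notation of Theorem 5.3. The input to Prune is within $\|h-\hat h\|+\delta$ of $\mathcal F(r)$. Theorems 5.1 and 5.3 therefore give

$$\mathbb E\|\hat f_s-f^*\|^2\le r^C\big(\mathbb E\|h-\hat h\|^2+\delta^2\big)\le r^Cb^{-1/2}\|h\|^2+(rb)^C(\delta^2+\tau^2).$$

Choose $C_1$ so that the first coefficient is at most $1/8$. Then choose $C_2$ so that the batches meet the size condition of Theorem 5.3 and the multiple of $\|h\|^2$ coming from $\tau^2$ is at most $1/8$. We obtain

$$\mathbb E\|\hat f_s-f^*\|^2\le\tfrac14\,\mathbb E\|\hat f_{s-1}-f^*\|^2+r^C\big(\delta^2+\sigma^2d^\kappa/n_s\big).$$

Since $n_s\ge2^{s-S}n/4$, we have $\sum_s4^{s-S}/n_s\le8/n$. Iterating and using $4^{-S}\le4\cdot2^{-n/n_0}$ proves the theorem. ∎

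*Proof of Theorem 4.1.* First fix $(r,k,\ell)$ and $f\in\mathcal F(r,k,\ell)$. For each $j\in\{\ell-1,\ell\}$, lift the first half of the sample and run the Gaussian procedure with feature count $kr+1$.

By (3), its target is $\Pi_{\mathcal P_\ell}\mathcal L_jf^*_{(j)}$, and the noise condition holds with $\nu=L$ and $\sigma\le C$. This target is within $\|f^*-f\|$ of both $\mathcal L_jf^*_{(j)}$ and the polynomial in (4).

Apply the contraction $\mathcal L_j^*$ to each output and add the two results. By Theorem 4.2, the sum has risk at most

$$r^C\big(\|f^*-f\|^2+d^\kappa/n\big).$$

Here the exponential term is $O(1/n)$ once $n\ge Cn_0\log n_0$, which the sample-size condition ensures.

To adapt, do this for all admissible $k,\ell$ and all powers of two $r\le2d$. Larger $r$ is unnecessary, since $\mathcal F(d)=\mathcal P_\ell$. This gives $O(\log d)$ candidates $u_a$, among which we select by minimum distance [22].

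Let $\Phi$ be the set of normalized nonzero differences of candidates. For $\phi\in\Phi$, let $\hat\mu_\phi$ be the average of $y\phi(x)$ over the second half of the sample. The error $\zeta=\max_\phi|\hat\mu_\phi-\langle f^*,\phi\rangle|$ satisfies

$$\mathbb E\zeta^2\le C\log^2d/n\le Cd/n.$$

Choose $\hat a$ minimizing $\max_\phi|\langle u_a,\phi\rangle-\hat\mu_\phi|$. Testing against the normalized difference of $u_{\hat a}$ and $u_a$ gives $\|u_{\hat a}-u_a\|\le2\|u_a-f^*\|+2\zeta$ for every $a$. The theorem follows. ∎

### C.2 Proof of Theorem 5.1

Each $p_j$ is a polynomial in at most $(2m_j)^j$ forms of degree at most $k$, namely those given by the contractions $T^{B,\alpha}$. So the output lies in $\mathcal F(R)$ with $R=r_k+1\le r^C$.

Let $\delta_j=\operatorname{dist}(u_j,\mathcal F(r_j))$. Since $u_j$ has degree at most $j$, we have $\nabla^ju_j(x)=\sqrt{j!}\,T_j(u_j)$ at every $x$. For any $f\in\mathcal F(r_j)$, (1) and (2) give

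$$\operatorname{dist}^2\big(T_j(u_j),\mathcal T_k((\ell r_j)^\ell)\big)\le\mathbb E|\nabla^j(u_j-f)|^2\le C\|u_j-f\|^2 .$$

The discarded term $v_j=u_j-p_j-u_{j-1}$ is the degree-$j$ Hermite component of $u_j-p_j$. Its norm is at most $|T_j(u_j)-\widetilde T|$. Theorem 3.1 thus gives

$$\mathbb E[\|v_j\|^2\mid u_j]\le r^C\delta_j^2.$$

Subtracting $p_j$ maps $\mathcal F(r_j)$ into $\mathcal F(r_{j-1})$, so $\delta_{j-1}\le\delta_j+\|v_j\|$. By downward induction, $\mathbb E\|v_j\|^2\le r^C\delta_\ell^2$ for every $j$. Finally, $u-\mathrm{Prune}(u)=\sum_jv_j$. ∎

### C.3 Proof of Theorem 5.3

Write $K=\sigma+\|h\|$.

**Lemma C.1.** *Let $1\le i\le\min\{j,k\}$, and let $\Xi$ be the $d^i\times d^{j-i}$ flattening of $T_j(G-h)$. For every fixed matrix $W$ with $d^{j-i}$ columns and at most $d^\ell$ rows,*

$$\mathbb E\|\Xi W^\top\|\le CK\big(|W|+d^{i/2}\|W\|\big)/\sqrt{n'}.\tag{5}$$

*If $W$ has $d^i$ rows and $\Xi',\Xi''$ are independent copies of $\Xi$, then*

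$$\mathbb E\|(W+\Xi')(W+\Xi'')^\top-WW^\top\|\le C(\tau|W|+\tau^2).\tag{6}$$

*Proof.* Let $\xi=y-\hat f(x)$. By Hölder's inequality and (1), every tensor $A$ satisfies

$$\|\xi\langle A,H_j\rangle\|_p\le CKp^{\nu+\ell}|A|.$$

Regard $H_j$ as a matrix and put $Z=\xi H_jW^\top$. Summing the last bound over coordinates, with $p=2$, gives

$$\|\mathbb EZZ^\top\|\le CK^2|W|^2,\qquad\|\mathbb EZ^\top Z\|\le CK^2d^i\|W\|^2.$$

It also gives

$$\mathbb E\langle A,Z\rangle^2\le CK^2|A|^2\|W\|^2,\qquad\big\||Z|\big\|_p\le CKp^{\nu+\ell}d^{i/2}|W|.$$

Replace $Z$ by zero when $|Z|>CKd^{i/2}|W|\log^{\nu+\ell}n'$. For large $C$ this has probability at most $n'^{-4}$. By Cauchy–Schwarz, the replacement changes $\mathbb E\|\Xi W^\top\|$ by at most $CKd^{i/2}|W|/n'^2$. It does not increase the second moments above.

Apply Theorem A.1 to the centered truncated average. The term $s$ is bounded by the right side of (5). So is $v\lambda^2$, because $\log^2(2d^\ell)\le Cd^{1/2}$. The last term satisfies

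$$\varrho\lambda^2\le CKd^{i/2}|W|\,\frac{\log^{\nu+\ell+2}n'}{n'}\le\frac{CK|W|}{\sqrt{n'}},$$

since $n'\ge Cd^k\log^Cd$. This proves (5).

Taking $W=I$ gives $\mathbb E\|\Xi\|\le CK(d^{(j-i)/2}+d^{i/2})/\sqrt{n'}$. Summing the variances of the entries gives $\mathbb E|\Xi|\le CKd^{j/2}/\sqrt{n'}$. Now apply (5) conditionally with $W=\Xi''$:

$$\mathbb E\|\Xi'\Xi''^\top\|\le CK^2(d^{j/2}+d^i)/n'\le C\tau^2.$$

By (5), each cross term in (6) has expected norm at most $C\tau|W|$. ∎

*Proof of Theorem 5.3.* Put $h_t=h-\Pi_{V_t}h$ and $\xi_t=\hat h_t-\Pi_{V_t}h$, with $\hat h_b=\hat h$. The batch defining $\hat h_t$ is independent of $V_t$, and $\dim V_t\le Cb^{\ell+1}$. Hence $\mathbb E\|\xi_t\|^2\le Cb^{\ell+1}\tau^2$.

*Step 1: the selected spaces contain the large directions.* Fix $t,j,i$. Let $W$ be the flattening of $T_j(h-\hat h_t)$, so that $|W|\le\|h\|+\|\xi_t\|$. The $(b+1)$-st singular value of $WW^\top$ is at most $|W|^2/b$. Weyl's inequality gives

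$$\|(I-\Pi_{U_{j,i}})W\|^2\le\|(I-\Pi_{U_{j,i}})WW^\top\|\le|W|^2/b+2\|M'M''^\top-WW^\top\|.$$

Let $\varepsilon_t$ be the maximum over $j,i$ of $\|(I-\Pi_{U_{j,i}})M\|$, where $M$ is the flattening of $T_j(h_t)$. Since $|M-W|\le\|\xi_t\|$, (6) and $\tau|W|\le|W|^2/b+b\tau^2$ yield

$$\mathbb E\varepsilon_t^2\le C\|h\|^2/b+Cb^{\ell+1}\tau^2.\tag{7}$$

*Step 2: correlation with an atom implies progress.* Take an atom of order $j$, and replace its factors one at a time by their projections onto the spaces $U_{j,i}$. Since $T_j(h_t)$ is symmetric, each replacement changes the inner product with it by at most $\varepsilon_t$.

The resulting product defines an element of $V_{t+1}$ of norm at most one. Its inner product with $h_t$ is at most $\|\Pi_{V_{t+1}}h_t\|=\|h_t-h_{t+1}\|$. Therefore

$$\|T_j(h_t)\|_\circ\le\|h_t-h_{t+1}\|+\ell\varepsilon_t.\tag{8}$$

*Step 3: summing the progress.* Choose $f\in\mathcal F(r)$ and put $\delta'=\|f^*-f\|$. Since $f-\hat f\in\mathcal F(r+R)$, convexity, (1), (2) and Theorem 5.2 imply

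$$\|T_j(f-\hat f)\|_*\le\mathbb E\|\nabla^j(f-\hat f)\|_*\le r^C\|f-\hat f\|.\tag{9}$$

The function $h_t$ has mean zero, and $\|h_t\|^2=\langle h_t,h\rangle$. By (8) and (9),

$$\|h_t\|^2\le\|h\|\delta'+r^C(\|h\|+\delta')\big(\|h_t-h_{t+1}\|+\varepsilon_t\big).$$

Average over $t<b$, using $\|h_b\|\le\|h_t\|$ and $\sum_t\|h_t-h_{t+1}\|^2\le\|h\|^2$. Apply (7) and let $\delta'\downarrow\delta$. This gives

$$\mathbb E\|h_b\|^2\le\|h\|\delta+r^C(\|h\|+\delta)\big(b^{-1/2}\|h\|+b^\ell\tau\big).$$

The theorem follows from the arithmetic–geometric mean inequality and $\|h-\hat h\|^2=\|h_b\|^2+\|\xi_b\|^2$. ∎

### C.4 Proof of Theorem 4.3

*Part 1.* The class contains the unit ball of $\mathcal P_k$, which has dimension $\Theta(d^k)$. The divergence between the samples generated by $f$ and $f'$ is $n\|f-f'\|^2/(2\sigma_0^2)$. Fano's inequality on a packing of the ball of radius $c\sqrt{d^k/n}$, for a small constant $c$, gives the lower bound.

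For the upper bound, let $h$ be the difference of two members of the class, and put $u=\mathcal L_jh_{(j)}$. By (4) and the argument for (9),

$$\|u\|^2\le\sum_{i=0}^\ell\|T_i(u)\|_*\|T_i(u)\|_\circ\le r^C\|u\|\max_i\|T_i(u)\|_\circ,$$

where both norms are the absolute value for $i=0$.

Restricting each factor of an atom to a $1/(2\ell)$-net of its unit sphere loses at most a factor of two in $\|\cdot\|_\circ$. Thus $\|h\|$ is at most $r^C$ times the largest absolute value of $e^{Cd^k}$ linear functionals of $h$. By (3), each functional evaluated at $f^*$ is the mean of an observable variable $y'\langle a,H_i(z)\rangle$, whose second moment is at most $C$.

Estimate these means after clipping at $\sqrt{n/d^k}$. The bias is at most $C\sqrt{d^k/n}$. Bernstein's inequality and a union bound show that the largest error has second moment at most $Cd^k/n$. A member of the class that nearly minimizes the largest discrepancy from these estimates has risk at most $r^Cd^k/n$.

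*Part 2.* Suppose such an estimator exists. We are given $Y=\lambda v^{\otimes\ell}+Z$, where $\lambda$ is either $0$ or $d^{\ell/4-\gamma/4}$.

Project $Y$ onto the symmetric traceless tensors. Identify these isometrically with the degree-$\ell$ spherical harmonics, using a multiple of $A\mapsto\langle A,x^{\otimes\ell}\rangle$. After multiplying by $\beta=\sigma_0/\sqrt{2n}$, we have

$$u=f^*+\beta Z',$$

where $Z'$ is standard Gaussian in the harmonic space.

The function $f^*$ is a polynomial in $\langle v,x\rangle$. For a unit vector $v'\perp v$, the tensor $\operatorname{Re}(v+iv')^{\otimes\ell}$ is traceless, has norm at most $2^{\ell/2}$, and has inner product one with $v^{\otimes\ell}$. Hence

$$2^{-\ell/2}\beta\lambda\le\|f^*\|\le\beta\lambda.$$

In particular, $f^*$ belongs to the class for large $d$.

Draw $n$ uniform inputs, and let $\Phi$ be their evaluation matrix in an orthonormal harmonic basis. Its rows are isotropic, with squared norm at most $d^\ell$. By the matrix Chernoff bound, $\|\Phi\|^2\le2n$ with probability $1-o(1)$. On this event, generate labels

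$$\mathbf y=\Phi u+w',\qquad w'\sim N(0,\sigma_0^2I-\beta^2\Phi\Phi^\top).$$

Given the inputs and $f^*$, these labels have exactly the law $N(\Phi f^*,\sigma_0^2I)$.

Let $s$ be the value of $\|f^*\|$ under the alternative. It is known, and $s^2\gtrsim d^{\ell/2-\gamma/2}/n$. Under either hypothesis, the estimator therefore has $\|\hat f-f^*\|=o(s)$ in probability.

Under the null, $\Pr_x[|\hat f(x)|\ge s/4]\to0$. Under the alternative, Paley–Zygmund and hypercontractivity bound this probability below by a positive constant. Evaluating $\hat f$ at $d$ fresh points distinguishes the hypotheses with vanishing error, which contradicts the conjecture. ∎

## Appendix D. Proofs for Feature Pruning

Theorems 3.1 and 5.2 are immediate when $j\le k$, so let $k<j\le\ell$. Put $N=m^j$. The *sketch* of $T$ is the tensor $X\in(\mathbb R^m)^{\otimes j}$ with entries $X_\alpha=T^{\emptyset,\alpha}$.

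Sketching, contracting and slicing all preserve membership in $\mathcal T_k(r)$. Since the vectors in different slots are independent,

$$\mathbb E|T^{B,\alpha}|^2=|T|^2,\qquad\mathbb E\operatorname{dist}^2(X,\mathcal T_k(r))\le N\operatorname{dist}^2(T,\mathcal T_k(r)).\tag{10}$$

### D.1 An Equation and Its Derivatives

**Lemma D.1.** *There is a nonzero polynomial $P$ of degree at most $N$ on $(\mathbb R^m)^{\otimes j}$ that vanishes on $\mathcal T_k(r)$.*

*Proof.* Allowing $r$ products for every partition shows that $\mathcal T_k(r)$ lies in the image of a polynomial map of degree at most $j$ in $s=j^{j+1}rm^k$ parameters. Since $j>k$, the choice of $m$ gives $N\ge3(j+1)s$.

Polynomials of degree at most $s$ in $N$ variables form a space of dimension $\binom{N+s}s\ge(3(j+1))^s$. Their pullbacks lie in a space of dimension $\binom{(j+1)s}s\le(e(j+1))^s$. The pullback therefore has a nonzero kernel. ∎

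The polynomial $P$ is used only in the analysis. Define

$$\Psi_p(\mathbf e)=(\nabla^pP)(X),\qquad A_p=|\Psi_p(\mathbf e)|.$$

Each $\Psi_p$ is a polynomial map of degree at most $jN$ in $\mathbf e$. Apply Lemma A.2 to $\nabla_{\mathbf e}^i\Psi_p$ for all $i<j$ and $p\le N$, and take a union bound. For $t\ge2$, with probability at least $1-1/(2t)$,

$$|\nabla_{\mathbf e}^i\Psi_p(\mathbf e)|\le\Lambda A_p\quad\text{for all }i\le j,\ p\ge0,\qquad\text{where }\Lambda=(mt)^C.\tag{11}$$

**The chain rule.** Fix $\iota\in[m]^j$. For $I\subseteq[j]$, let $D_I$ be the mixed gradient with respect to the vectors $e_{s,\iota_s}$, $s\in I$. It produces a tensor with slots $I$.

We have $D_BX_\alpha=T^{B,\alpha}$ if $\alpha$ agrees with $\iota$ on $B$, and $D_BX_\alpha=0$ otherwise. Thus every polynomial $Q$ satisfies

$$D_I[Q(X)]=\sum_{\{B_1,\dots,B_q\}}\ \sum_{\alpha^1,\dots,\alpha^q}\partial_{\alpha^1}\cdots\partial_{\alpha^q}Q(X)\bigotimes_{s=1}^qT^{B_s,\alpha^s}.\tag{12}$$

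The first sum is over partitions of $I$. Here and below, each $\alpha^s$ is required to agree with $\iota$ on $B_s$. For $I=[j]$, the one-block partition contributes exactly $\partial_\iota Q(X)\,T$.

**The choice of $Q$.** Fix a realization of $\mathbf e$ satisfying (11), and an index $p\ge1$ with $A_p>0$. Choose $\iota$ so that $\nabla^{p-1}\partial_\iota P(X)$ has norm at least $A_p/\sqrt N$, and let $\Theta$ be this tensor divided by its norm. Set

$$Q=\langle\Theta,\nabla^{p-1}P\rangle.$$

We hold $p,\iota,\Theta$ fixed when differentiating. This is legitimate because (12) holds for every fixed $Q$ and $\iota$. By construction and (11),

$$\partial_\iota Q(X)\ge A_p/\sqrt N,\qquad\big|D_I[\partial_{\alpha^1}\cdots\partial_{\alpha^q}Q(X)]\big|\le\Lambda A_{p-1+q}\quad(q\ge0).\tag{13}$$

### D.2 Proof of Theorem 3.1

We prove by induction on $j$ that, for every $t\ge2$, with probability at least $1-1/t$,

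$$\operatorname{dist}(T,\mathcal S_{\mathbf e}(T))\le(mt)^{C_j}\operatorname{dist}(X,\mathcal T_k(r)).\tag{14}$$

For $j\le k$ the left side is zero.

*Step 1: approximate the contractions.* Let $B$ be a nonempty proper subset of $[j]$. The tensor $T^{B,\alpha}$ is independent of the vectors assigned to the slots in $B$, and its sketch by those vectors is a slice of $X$. Write its projection onto $\mathcal S_{\mathbf e}(T^{B,\alpha})$ as $T^{B,\alpha}+\Delta^{B,\alpha}$.

Apply the induction hypothesis to all such pairs $(B,\alpha)$, with $2(2m)^jt$ in place of $t$. With probability at least $1-1/t$, (11) holds and every pair satisfies

$$|\Delta^{B,\alpha}|\le\eta_0:=(mt)^C\operatorname{dist}(X,\mathcal T_k(r)).$$

Fix such a realization and any $\eta>\eta_0$. Set $\Delta^{[j],\iota}=0$.

*Step 2: choose the dominant derivative.* Let $p\ge1$ maximize $A_p\eta^p$. The maximum is positive, because the top derivative of $P$ is a nonzero constant tensor. Since $P$ has a zero within distance $\eta$ of $X$, Taylor's formula gives

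$$A_0\le\sum_{i\ge1}A_i\eta^i/i!\le2A_p\eta^p.$$

Hence $A_i\eta^i\le2A_p\eta^p$ for every $i\ge0$. Taking $i=p-1+q$ gives

$$\eta^qA_{p-1+q}\le2\eta A_p\qquad(q\ge0).\tag{15}$$

Choose $\iota$ and $Q$ for this $p$ as in Appendix D.1.

*Step 3: substitute into the chain rule.* Let $\Sigma$ be the right side of (12) for $I=[j]$, with every $T^{B,\alpha}$ replaced by $T^{B,\alpha}+\Delta^{B,\alpha}$. Each term with at least two blocks now lies in $\mathcal S_{\mathbf e}(T)$. Therefore

$$\Sigma-\partial_\iota Q(X)\,T\in\mathcal S_{\mathbf e}(T).\tag{16}$$

To bound $\Sigma$, expand its products and group the terms by the blocks that carry a factor $\Delta$. By (12), the sum over partitions of the remaining slots is again a mixed derivative:

$$\Sigma=\sum_{\{B_1,\dots,B_q\}}\ \sum_{\alpha^1,\dots,\alpha^q}\Big(\bigotimes_{s=1}^q\Delta^{B_s,\alpha^s}\Big)\otimes D_I\big[\partial_{\alpha^1}\cdots\partial_{\alpha^q}Q(X)\big].$$

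The first sum is now over families of $q\ge0$ disjoint nonempty blocks, and $I$ is the complement of their union.

There are at most $m^C$ terms. By (13) and (15), each has norm at most $\eta^q\Lambda A_{p-1+q}\le2\Lambda\eta A_p$. Combining this with (13) and (16),

$$\operatorname{dist}(T,\mathcal S_{\mathbf e}(T))\le\frac{|\Sigma|}{\partial_\iota Q(X)}\le2m^C\sqrt N\,\Lambda\eta.$$

Letting $\eta\downarrow\eta_0$ proves (14).

*Step 4: repetition.* By (10), (14) and Markov's inequality, there is a constant $C'$ such that one draw satisfies

$$\Pr\big[\operatorname{dist}(T,\mathcal S_{\mathbf e}(T))>(mt)^{C'}\operatorname{dist}(T,\mathcal T_k(r))\big]\le2/t.$$

For the best of $J$ independent draws, the right side becomes $(2/t)^J$. Taking $J>2C'$ and integrating the tail proves the second-moment bound.

Finally, $\mathcal S_{\mathbf e}(T)$ is spanned by $r^C$ explicit $k$-products. This gives the bounds on rank and running time. ∎

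### D.3 Proof of Theorem 5.2

We use induction on the order $j$, for all $r$ at once. Since $T\in\mathcal T_k(r)$, we have $\Psi_0\equiv0$. Let $p\ge1$ be the least index with $\Psi_p\not\equiv0$, so that $A_p>0$ almost surely.

By (10), (11) and Markov's inequality, there is a realization of $\mathbf e$ for which $A_p>0$, (11) holds with $\Lambda\le m^C$, and every $|T^{B,\alpha}|\le m^C|T|$. Choose $\iota$ and $Q$ as in Appendix D.1.

Because $\Psi_{p-1}\equiv0$, the function $Q(X)$ vanishes identically in $\mathbf e$. In (12) with $I=[j]$, group the terms by the block containing slot $1$. This gives

$$T=-\frac1{\partial_\iota Q(X)}\sum_{1\in B\subsetneq[j]}\ \sum_\alpha T^{B,\alpha}\otimes D_{[j]\setminus B}[\partial_\alpha Q(X)].$$

Both factors in each term have order less than $j$. The first lies in $\mathcal T_k(r)$ and has norm at most $m^C|T|$. The second lies in $\mathcal T_k(m^C)$ by (12), and has norm at most $\Lambda A_p$ by (13).

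Apply the induction hypothesis to both factors and sum over the at most $m^C$ terms. Dividing by $\partial_\iota Q(X)\ge A_p/\sqrt N$ gives $\|T\|_*\le r^C|T|$. ∎

## Appendix E. Existing Work on Tensor and Polynomial Approximation

For matrices, Theorem 3.1 is a form of the randomized range finder of Halko, Martinsson and Tropp [9], with weaker constants. For $k=1$, relative-error approximations with an enlarged rank are known [10]. For partition rank, the case of zero distance is the polynomial bound on rank in terms of border rank in [14]. To our knowledge, the dimension-free relative-error guarantee for general $k$, including partition rank, is new.

Regularity lemmas for Gaussian polynomials [23, 24, 25] also decompose a polynomial into features. They give additive errors and do not compete with the best approximation by $r$ features. That comparison is what allows pruning to be repeated at every scale.
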